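\documentclass{article}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\loss}{\mathcal{L}}

\title{Replaying Missed Updates: A Short Convergence Proof for CommuteProp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asynchronous split learning hides communication latency at the price of stale gradients. For the CommuteProp algorithm, Chen, Luo and Liu (2026) bound this price in terms of the cross-block curvature of the loss. We give a one-paragraph proof of their convergence theorem in their serialized model, with the same assumptions, learning rate and constants. The proof replays the updates that a stale gradient has missed and needs no auxiliary lemma. It allows any update order and charges only for updates actually missed. We also show that the block index in the theorem must be read as the block being updated at each step. For an arbitrary fixed block the inequality is false, as an example with three scalar blocks shows, and we prove corrected bounds for that case.
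\end{abstract}

\section{Introduction}

Split Learning (SL) \citep{gupta} divides a model between a client that holds private data and a server that supplies computation. In synchronous SL, each side repeatedly waits for the other. CommuteProp \citep{chen} avoids the wait by letting each block update its current weights from delayed activations and gradients. Its main guarantee \citep[Theorem~4.4]{chen} states that, for a learning rate $\eta\le 1/L_l$,
\begin{equation}\label{eq:source}
\frac1T\sum_{t=0}^{T-1}\|\nabla_l\loss(\theta^{(t)})\|^2
\le \frac{2\Delta}{\eta T}+\eta^2\tau_{\max}^2G^2S_l^2,
\qquad S_l=\sum_{j\ne l}H_{l,j}.
\end{equation}
Here $\Delta$ is the initial loss gap, $\tau_{\max}$ bounds the delay, $G$ bounds the gradient, and $L_l$ and $H_{l,j}$ bound the diagonal and off-diagonal blocks of the Hessian.

The original proof passes through a four-term descent inequality and a separate asynchronous error lemma. That lemma takes three steps: a mean value estimate over all blocks, a cancellation of the diagonal term, and a bound on the accumulated drift of each block. We replace all three by one observation: each missed update of block $j$ changes the gradient of block $l$ by at most $\eta GH_{l,j}$. One displayed line then gives the theorem. The original argument is already elementary and both of our ingredients are standard, so the gain is a shorter proof and a sharper bound, not a new technique.

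The meaning of $l$ in Equation~(\ref{eq:source}) needs care. \citet{chen} analyze a serialized sequence in which step $t$ updates one block $l$. Their telescoping sum is valid if $l$ denotes this \emph{active} block, and that is the theorem we prove. If $l$ is instead held fixed while the other blocks train, the sum omits the loss changes caused by those blocks. We cannot prove this second reading in general, because it is false.

This note makes three contributions: (1) a short proof of the convergence theorem, with no loss in the constants; (2) corrected fixed-block bounds, including conditions under which Equation~(\ref{eq:source}) holds unchanged; (3) a counterexample to the unrestricted fixed-block reading.

\section{Related Works}

\noindent\textbf{Asynchronous Block Coordinate Descent.}
Updating a fresh local block from stale copies of the others is the partially asynchronous model of \citet{bt}. Apart from \citet{chen}, the closest work is that of \citet{ubl}, who use one Lipschitz constant for each pair of blocks. They estimate the gradient error by changing one block at a time (their Lemma~1) and then bound the drift of each block. Our replay merges these two estimates. Bounding a stale gradient through the intervening updates is also standard; see \citet{cheung} and \citet{sun}. With step sizes that shrink as the delay grows, \citet{sun} and \citet{ubl} obtain convergence without a noise floor. In this note the step size does not depend on the delay.

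\noindent\textbf{Biased Gradients and Pipeline Parallelism.}
The completion of the square in our proof is the usual one for gradient descent with bounded bias \citep[Lemma~2]{ajalloeian}, and \citet{chen} use it too. \citet{ajalloeian} also give a divergent run on a Huber loss with an externally imposed bias. Our counterexample contains a similar Huber-type term, but its divergence is driven by the delays themselves. For pipeline training, \citet{ilin} prove a related bound for a randomized model of PipeDream, in terms of the global smoothness constant. Our proofs invoke none of these results.

\section{Methodology}

\subsection{Serialized Update Scheme}

Let $\theta=(\theta_1,\dots,\theta_B)$ consist of $B$ Euclidean blocks, and let $\nabla_l$ denote the gradient in block $l$. Step $t$ changes only the active block $l_t$:
\begin{equation}\label{eq:update}
\theta^{(t+1)}_{l_t}=\theta^{(t)}_{l_t}-\eta g_t,
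\qquad g_t=\nabla_{l_t}\loss(\widetilde\theta^{(t)}).
\end{equation}
The \emph{mixed state} $\widetilde\theta^{(t)}$ agrees with $\theta^{(t)}$ in block $l_t$. In each other block $j$, it lacks the latest $n_{t,j}\le\tau_{\max}$ updates of that block. We call these the \emph{missed updates}.

This includes the model of \citet[Section~4.2 and Appendix~A]{chen}, where the order is cyclic and the other blocks are read at a common earlier time. The condition $n_{t,j}\le\tau_{\max}$ holds whether their delay is counted in serialized steps or in updates per block.

\subsection{Scope of the Model}

\citet{chen} identify their surrogate gradient with the mixed-state gradient in Equation~(\ref{eq:update}), and we take this as the definition of the iteration. It is an idealization, because the queued upstream gradient in their Equation~(5) was computed with the old weights of the active block.

The theorem depends on this idealization. Take one scalar block with output $\theta$, and let $\loss(0)=\loss'(0)=0$ and $\loss''(\theta)=1/\max\{1,\theta^2\}$. With $\eta=1$ and delay one, their Equation~(5) becomes $\theta^{(t+1)}=\theta^{(t)}-\loss'(\theta^{(t-1)})$. From $\theta^{(-1)}=\theta^{(0)}=1$, it repeats the values $1,0,-1,-1,0,1$. The left side of Equation~(\ref{eq:source}) then tends to $2/3$, and the right side tends to $0$. All results below concern Equation~(\ref{eq:update}).

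\section{Convergence Analysis}

\subsection{Preliminary}

Let $\loss\ge\loss^*$ everywhere and put $\Delta=\loss(\theta^{(0)})-\loss^*$. We use the assumptions of \citet{chen}, omitting their global Hessian bound, which is not needed.

\begin{assumption}[Block Smoothness]\label{as:smooth}
The loss is twice differentiable. At every point, $\|\nabla^2_{ll}\loss\|\le L_l$ and $\|\nabla^2_{lj}\loss\|\le H_{l,j}$ for $j\ne l$, in operator norm.
\end{assumption}

\begin{assumption}[Bounded Gradients]\label{as:grad}
At every point, $\|\nabla\loss\|\le G$.
\end{assumption}

By Assumption~\ref{as:smooth} and the mean value inequality, $\nabla_l\loss$ is $H_{l,j}$-Lipschitz in block $j\ne l$. By Assumption~\ref{as:grad}, every update has length at most $\eta G$.

\subsection{Asynchronous Error Analysis}

We charge step $t$ for each update it has missed, for a total of
\begin{equation}\label{eq:delta}
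\delta_t=\eta G\sum_{j\ne l_t}n_{t,j}H_{l_t,j}\ \le\ \eta\tau_{\max}GS_{l_t}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:grad} hold and that $0<\eta\le1/L_l$ for each block $l$ that is updated. Then, for every update order and every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\|\nabla_{l_t}\loss(\theta^{(t)})\|^2
\le\frac{2\Delta}{\eta T}+\frac1T\sum_{t=0}^{T-1}\delta_t^2
\le\frac{2\Delta}{\eta T}+\eta^2\tau_{\max}^2G^2\cdot\frac1T\sum_{t=0}^{T-1}S_{l_t}^2 .
\end{equation}
\end{theorem}

The outer inequality is Equation~(\ref{eq:source}) with $l=l_t$ on both sides. The middle bound can be much smaller. For instance, if the order is cyclic and the delay is counted in serialized steps, then $n_{t,j}\le\lceil\tau_{\max}/B\rceil$. This lowers the noise floor by a factor of $B^2$ when $B$ divides $\tau_{\max}$. All proofs are in Appendix~\ref{app}.

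\subsection{Bounds for a Fixed Block}

Suppose that block $l$ is active at $K\ge1$ of the first $T$ steps. Let $A_l$ be the average of $\|\nabla_l\loss(\theta^{(t)})\|^2$ over those $K$ steps. Let $R_l$ be the sum of $\loss(\theta^{(t+1)})-\loss(\theta^{(t)})$ over the remaining $T-K$ steps.

\begin{corollary}\label{cor:fixed}
Let Assumptions~\ref{as:smooth} and~\ref{as:grad} hold.
\begin{enumerate}
\item[(a)] If $0<\eta\le1/L_l$, then
\[
A_l\le\frac{2(\Delta+R_l)}{\eta K}+\eta^2\tau_{\max}^2G^2S_l^2 .
\]
\item[(b)] If $0<\eta\le1/L_j$ for all $j$, the order is cyclic and $T=KB$, then
\[
\sum_{j=1}^BA_j\le\frac{2\Delta}{\eta K}+\eta^2\tau_{\max}^2G^2\sum_{j=1}^BS_j^2 .
\]
\item[(c)] In the setting of (b), suppose also that $\tau_{\max}\ge B$ and that the updates missed at each step lie among the preceding $\tau_{\max}$ serialized steps. Then $\sum_jS_j^2$ can be replaced by $\frac1B\sum_jS_j^2$.
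\end{enumerate}
\end{corollary}

Part (a) gives Equation~(\ref{eq:source}) for a fixed block, averaged over its own updates, whenever the other blocks cause no net increase of the loss. Part (c) needs no such condition, and gives the same bound for every block whose $S_l^2$ is at least the average. This covers both blocks of a client--server split with $B=2$, since symmetry of the Hessian lets us replace $H_{1,2}$ and $H_{2,1}$ by their minimum. For a weakly coupled block, however, the term $R_l$ cannot be dropped.

\begin{proposition}[Failure for a Fixed Block]\label{prop:counter}
There is a lower-bounded loss on three scalar blocks that satisfies Assumptions~\ref{as:smooth} and~\ref{as:grad} with $\|\nabla^2\loss\|\le1$, $G=6$ and $S_1=0.002$, and a cyclic run of Equation~(\ref{eq:update}) with $\eta=1$ and delays of at most $17$ serialized steps, such that $|\nabla_1\loss(\theta^{(t)})|=1$ for all large $t$.
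\end{proposition}

For $l=1$, the left side of Equation~(\ref{eq:source}) therefore tends to $1$, whether it is averaged over all steps or over the updates of block $1$. The limit of the right side is at most $(17\cdot6\cdot0.002)^2<0.05$, under either way of counting the delay.

\section{Conclusion and Future Work}

The convergence theorem for CommuteProp follows from replaying the missed updates and completing one square. The resulting bound holds for any update order and controls the gradient of the active block. A bound for a fixed block must also account for the effect of the other blocks on the loss.

Like the original analysis, ours concerns deterministic gradient steps at the mixed state. A natural next question is which conditions on the network make the implemented surrogate close to this gradient, so that cross-block curvature remains the dominant source of error.

\appendix
\section{Convergence Analysis}\label{app}

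\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Write $l=l_t$ and $a_t=\nabla_l\loss(\theta^{(t)})$. Pass from $\widetilde\theta^{(t)}$ to $\theta^{(t)}$ by applying the missed updates one at a time. Each update of block $j$ changes $\nabla_l\loss$ by at most $\eta GH_{l,j}$, so $\|a_t-g_t\|\le\delta_t$. Step $t$ then moves block $l$ alone, by $-\eta g_t$, so Taylor's theorem and $\eta L_l\le1$ give
\begin{equation}\label{eq:step}
\frac2\eta\bigl[\loss(\theta^{(t)})-\loss(\theta^{(t+1)})\bigr]
\ \ge\ 2\langle a_t,g_t\rangle-\|g_t\|^2
\ =\ \|a_t\|^2-\|a_t-g_t\|^2
\ \ge\ \|a_t\|^2-\delta_t^2 .
\end{equation}
Summed over $t<T$, the left side telescopes to at most $2\Delta/\eta$. Divide by $T$ and apply Equation~(\ref{eq:delta}).
\end{proof}

The remaining proofs concern only the fixed-block reading.

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:fixed}}]
(a) Equation~(\ref{eq:step}) uses the learning rate condition only for the active block. Sum it over the steps with $l_t=l$. The loss decrements at these steps add up to $\loss(\theta^{(0)})-\loss(\theta^{(T)})+R_l\le\Delta+R_l$. Divide by $K$ and apply Equation~(\ref{eq:delta}).

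(b) Multiply Equation~(\ref{eq:main}) by $B$.

(c) Here $n_{t,j}\le m:=\lceil\tau_{\max}/B\rceil$, so (b) holds with $m$ in place of $\tau_{\max}$. It remains to check that $\tau_{\max}\ge m\sqrt B$. If $m=1$, this follows from $\tau_{\max}\ge B$. If $m\ge2$, then $(m-2)(B-1)\ge0$ gives
\[
\tau_{\max}\ge(m-1)B+1\ge m(B+1)/2\ge m\sqrt B. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:counter}}]
\emph{The loss.} Let $\varepsilon=10^{-3}$. Define $\chi$ by $\chi(0)=0$ and
\[
\chi'(u)=\begin{cases}\sin(\varepsilon u),&|u|\le500\pi,\\ \operatorname{sign}(u),&|u|>500\pi.\end{cases}
\]
Then $\chi$ is nonnegative and $C^2$, with $|\chi'|\le1$ and $|\chi''|\le\varepsilon$. Set
\[
\loss(x,y,z)=\chi(x-y-z)+\frac{120}{\pi}\cos\frac{\pi(y-z)}{30}\ \ge\ -\frac{120}{\pi}.
\]
Its gradient is $(c,\,-c-p,\,-c+p)$, where $c=\chi'(x-y-z)$ and $p=4\sin(\pi(y-z)/30)$. Hence $\|\nabla\loss\|^2=3c^2+2p^2\le35$. Also $\|\nabla^2\loss\|\le3\varepsilon+4\pi/15<1$, and we may take $H_{1,2}=H_{1,3}=\varepsilon$.

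\emph{The run.} Let $(x_k,y_k,z_k)$ be the state at the start of round $k$, with $(x_0,y_0,z_0)=(2000,0,0)$. Round $k$ updates $x,y,z$ in turn. Each block reads the other two from the start of round $k'=\max\{k-5,0\}$, which is at most $17$ serialized steps earlier. Since $\loss$ is symmetric in $y$ and $z$, we have $y_k=z_k$ for all $k$. Moreover $|x_{k+1}-x_k|\le1$, and
\[
v_k:=y_{k+1}-y_k=\chi'(x_{k'}-y_k-y_{k'})+4\sin\frac{\pi(y_k-y_{k'})}{30}.
\]

We show by induction that $1\le v_k\le5$. If $k<5$, then $k'=0$ and $0\le y_k\le20$. The first term equals $1$, because $2000-y_k>500\pi$, and the second lies in $[0,4]$. If $k\ge5$, then $y_k-y_{k'}\in[5,25]$. The second term then lies in $[2,4]$, and the first lies in $[-1,1]$. In both cases $v_k\in[1,5]$.

Thus $x-y-z$ falls by at least $1$ in every round, and within a round it exceeds its starting value by at most $1$. It therefore tends to $-\infty$ along the whole serialized sequence. Hence $\nabla_1\loss=\chi'(x-y-z)=-1$ at all sufficiently late steps.
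\end{proof}

\end{document}
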